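\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{boxtheorem}[theorem]{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\tcolorboxenvironment{boxtheorem}{colback=orange!8,colframe=black}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lrn}{\mathcal{L}}
\newcommand{\vc}{\mathtt{VC}}
\newcommand{\fat}{\mathtt{fat}}
\newcommand{\diam}{\mathtt{diam}}

\title{The Price of Beating the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

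\begin{document}
\maketitle

\begin{abstract}
Consider classifiers that label a point positive if it is within distance $r$ of a center, and negative if it is farther than $\rho r$. Ashlagi, Livni, Moran and Waknine showed that the triangle inequality makes this class learnable in every metric space when $\rho\ge3$, and that it does not when $\rho<3$. We ask how much a metric must be changed in order to learn below this threshold.

We prove that for every $\rho<3$ there are $n$-point metric spaces on which bounded VC dimension can be obtained only at distortion $\Omega(\sqrt{\log n/\log\log n})$. The exponent does not decay as $\rho$ approaches $3$. The same bound holds for embeddings into \emph{any} family of metric spaces that fails to contain some finite metric space almost isometrically. Hence the exponent in the metric cotype dichotomy of Mendel and Naor can be taken to be a universal constant, which answers a question from the Ribe program.

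Our examples lie in $\ell_\infty^N$ with $N$ polylogarithmic in $n$. For such spaces the bound is optimal up to powers of $\log\log n$, and it is attained by Hilbert space.
\end{abstract}

\section{Introduction}

A margin assumption can make the sample complexity of a problem independent of its dimension, and very little geometry is needed for this to happen. Let $X$ be a metric space, and fix a radius $r$ and a ratio $\rho>1$. Each center $y\in X$ defines a classifier that is positive within distance $r$ of $y$, negative beyond distance $\rho r$, and undefined in between. Ashlagi, Livni, Moran and Waknine~\cite{ALMW} observed that for $\rho\ge3$ these classifiers cannot shatter two points, while for every $\rho<3$ there are spaces in which they shatter arbitrarily large sets. They found a similar threshold for linear combinations of distance functions.

Below the threshold, learnability has to come from further structure. In Hilbert space, for instance, balls are learnable at every ratio $\rho>1$. When the given metric lacks such structure, it is natural to replace it by a comparable metric that has it. Bourgain's theorem~\cite{Bourgain} provides a Hilbertian replacement for any $n$-point metric, at the cost of distorting distances by a factor $O(\log n)$. This seems excessive if all we want is to learn at ratio $2.99$, and so we ask:
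\begin{center}
\textbf{How much must a metric be distorted in order to gain anything\\ over the triangle inequality?}
\end{center}

A simple construction suggests that a small gain should be cheap. Replace the metric $d$ by $d^{\,1-\epsilon}$. In the new metric, balls of ratio $3^{1-\epsilon}$ have VC dimension at most one. The distortion is $\Phi^{\epsilon}$, where $\Phi$ is the ratio of the largest to the smallest distance. Expanders and Hamming cubes, the standard hard examples for embeddings, have $\Phi=O(\log n)$. For them the cost is $O((\log n)^\epsilon)$, and the exponent vanishes as the ratio approaches $3$.

We show that the worst case behaves differently. For every $\rho<3$, some $n$-point spaces require distortion
\begin{equation}\label{eq:rate}
\Omega\left(\sqrt{\frac{\log n}{\log\log n}}\right).
\end{equation}
Thus the exponent of $\log n$ is $0$ at the threshold and at least $1/2$ everywhere below it.

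\paragraph{Arbitrary Geometric Structure.}
The bound \eqref{eq:rate} is not specific to balls. Call a family of metric spaces \emph{universal} if every finite metric space embeds into its members with distortion arbitrarily close to $1$. A non-universal family is therefore one that forbids, robustly and at all scales, some finite configuration allowed by the triangle inequality. Mendel and Naor~\cite{MN} proved that for each non-universal family there is $\alpha>0$ such that some $n$-point spaces need distortion $\Omega((\log n)^{\alpha})$ to embed into it. Their exponent depends on the family and can be arbitrarily small. The \emph{metric cotype dichotomy problem} asks whether $\alpha$ can be taken independent of the family and, in its strongest form, whether one can take $\alpha=1$; see~\cite{Mendel,Ribe}.

We answer the first question affirmatively: \eqref{eq:rate} holds for every non-universal family. We do not settle the second. Our examples are subsets of $\ell_\infty^N$ with $N=(\log n)^{O(1)}$, and by a theorem of Naor and Ren~\cite{NR} all such sets embed into Hilbert space with distortion $(\log n)^{1/2+o(1)}$. For data of this dimension, then, the exponent is exactly $1/2$. In the worst case, the slightest improvement on the triangle inequality costs nearly as much as a full Hilbertian structure.

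\section{Background \& Problem Setup}

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $e_1,\dots,e_m$ is the standard basis of $\Z^m$. Random elements of finite sets are uniform and independent unless stated otherwise.

\paragraph{Partial concept classes.}
A partial concept on a set $X$ is a map $h:X\to\{-1,1,\star\}$, where $\star$ means undefined~\cite{Long,AHHM}. A class of partial concepts shatters $S\subseteq X$ if every map $S\to\{-1,1\}$ is the restriction of one of its members. Its VC dimension is the supremum of the sizes of the finite shattered sets. As for total classes, this dimension characterizes PAC learnability~\cite{AHHM}. We will use the following substitute for the Sauer--Shelah lemma.

\begin{theorem}[Alon, Hanneke, Holzman and Moran~\cite{AHHM}]\label{thm:ahhm}
Let $\mathcal H$ be a partial concept class of VC dimension at most $v$ on $m$ points, where $v\ge1$ and $m\ge2$. There is a set of $\exp(O(v\log^2m))$ vectors in $\{-1,1\}^m$ such that every $h\in\mathcal H$ agrees with one of them wherever $h$ is defined.
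\end{theorem}

\paragraph{Margin classes in metric spaces.}
For a metric space $(Y,d)$, a radius $r>0$ and a ratio $\rho>1$, the ball class consists of the partial concepts
\[
h_y(x)=\begin{cases}+1& d(x,y)\le r,\\ -1& d(x,y)>\rho r,\\ \star&\text{otherwise,}\end{cases}
\qquad y\in Y.
\]
Let $\vc_\rho(Y)$ be the supremum of its VC dimension over all $r>0$, and let
\[
\Lrn_{\rho,v}=\{Y:\ \vc_\rho(Y)\le v\}.
\]
For $\rho\ge3$, every metric space belongs to $\Lrn_{\rho,1}$~\cite{ALMW}: two points that some center labels positive are within distance $2r$, so no center labels one positive and the other negative.

Following~\cite{ALMW}, we write $\mathcal D_Y$ for the class of functions $\sum_i a_i\,d(y_i,\cdot)$ with $y_i\in Y$ and $\sum_i|a_i|\le1$. We write $\fat_\gamma$ for the fat-shattering dimension at margin $\gamma$. All we need about it is that $\fat_\gamma\ge k$ whenever there are $k$ points on which every sign pattern is realized with values at least $\gamma$ in absolute value.

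\paragraph{Distortion.}
A map $f:X\to Y$ between metric spaces has distortion at most $\Lambda$ if there is $\lambda>0$ such that
\[
d_X(x,x')\le\lambda\, d_Y(f(x),f(x'))\le\Lambda\, d_X(x,x')\qquad\text{for all }x,x'\in X.
\]
For a family $\Y$ of metric spaces, called the \emph{hosts}, $c_\Y(X)$ is the infimum of the distortions of maps from $X$ into members of $\Y$. The family is \emph{universal} if $c_\Y(X)=1$ for every finite $X$. We study the worst-case distortions
\[
D_n(\Y)=\sup_{|X|\le n}c_\Y(X),\qquad
D_{n,N}(\Y)=\sup_{X\subseteq\ell_\infty^N,\ |X|\le n}c_\Y(X).
\]
Clearly $D_{n,N}(\Y)\le D_n(\Y)$. Bourgain's theorem states that $D_n(\{\ell_2\})=O(\log n)$. The following improvement is used only to show that our lower bound is tight in low dimension.

\begin{theorem}[Naor and Ren~\cite{NR}]\label{thm:nr}
For $2<p<\infty$ and $n\ge16$, every $n$-point subset of $L_p$ embeds into $\ell_2$ with distortion $O(p^3\sqrt{\log n}\,\log\log n)$.
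\end{theorem}

\paragraph{Gap inequalities.}
In $\Z^m$ with the $\ell_\infty$ metric, an axis-parallel segment of even length $\ell$ can be traversed in $\ell$ diagonal steps from $\{-1,1\}^m$. By the triangle inequality, no map stretches axis segments more than it stretches diagonals, on average. The next definition asks for a strict improvement. It is a form of the inequality used in~\cite{MN}.

\begin{definition}\label{def:gap}
Let $m\ge2$ and $\ell\ge1$ be integers and let $\theta\in(0,1)$. A metric space $(Y,d)$ has an \emph{$(m,\ell,\theta)$-gap} if for every finite abelian group $G$, all $g_1,\dots,g_m\in G$ and every $F:G\to Y$,
\begin{equation}\label{eq:gap}
\E_{z\in G,\ i\in[m]} d\bigl(F(z),F(z+\ell g_i)\bigr)^2
\ \le\ \theta^2\ell^2\E_{z\in G,\ \sigma\in\{-1,1\}^m} d\Bigl(F(z),F\bigl(z+\textstyle\sum_i\sigma_ig_i\bigr)\Bigr)^2 .
\end{equation}
\end{definition}

\section{Related Work}

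\subsection{Margins in Metric and Banach Spaces}
Linear classifiers with margin are learnable exactly in the Banach spaces of nontrivial type~\cite{Gurvits}. For balls with margin, dimension-free bounds were proved in Euclidean and Hamming spaces by Bourneuf, Charbit and Thomass\'e~\cite{BCT}, and in all $L_p$ with $1\le p<\infty$ by Ivanov, Jung and Nasz\'odi~\cite{IJN}. Their results give $\vc_\rho(L_p)<\infty$ for every $\rho>1$.\footnote{They assume that the points and centers are bounded. To reduce to this case, fix one point of a shattered set and keep only the concepts that label it positive.} Ashlagi et al.~\cite{ALMW} determined the thresholds that hold in all metric spaces, and showed that some learnable margin classes embed into no learnable Banach space. In our question the target of the embedding may be any learnable metric space, linear or not.

\subsection{Metric Dichotomies}
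Matou\v{s}ek~\cite{Matousek} proved that $D_n(\Y)\to\infty$ for every non-universal $\Y$. Arora et al.~\cite{ALNRRV} conjectured that the growth is at least a power of $\log n$, and Mendel and Naor~\cite{MN} proved this using metric cotype. To our knowledge, theirs is the best previous bound for general hosts. The exponent in their proof must depend on the host, because their examples are grids in $\ell_\infty^N$ with $N=O(\log n)$, and these embed into $\ell_p$ with distortion $O((\log n)^{1/p})$. We keep the first step of their argument, which extracts a gap inequality from non-universality, and replace the grids by a new construction.

\subsection{Lower Bounds for Particular Hosts}
Expanders give the optimal bound $\Omega(\log n)$ for Hilbert space~\cite{LLR}, and Lafforgue's expanders give it for every Banach space of nontrivial type~\cite{Lafforgue}. For other hosts the known exponents deteriorate with the geometry. Metric cotype gives exponent $1/q-o(1)$ for a general Banach space of cotype $q$~\cite{MN}. Andoni, Naor and Neiman~\cite{ANN} obtained exponent $1-1/p$ for the Wasserstein space $W_p(\R^3)$ with $1<p\le2$. We raise these to $1/2-o(1)$ for all $2<q<\infty$ and $1<p<2$.

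\subsection{Sketches}
Our construction stores many counters approximately in a small group. For this we use graphs of low-degree polynomials, as in the designs of Nisan and Wigderson~\cite{NW}. Nearly orthogonal vectors of this kind are a standard tool for point queries in data streams~\cite{NNW}.

\section{Main Results}

\subsection{Learning Below the Threshold}

Our first result bounds the distortion needed to make balls learnable, with an explicit dependence on the VC dimension.

\begin{boxtheorem}[The Price of a Smaller Margin]\label{thm:balls}
Let $v\ge1$ and $n\ge16$ be integers.
\begin{enumerate}
\item If $\rho\ge3$, then $D_n(\Lrn_{\rho,v})=1$.
\item If $1<\rho<3$, then for a constant $c_\rho>0$ depending only on $\rho$,
\[
D_n(\Lrn_{\rho,v})\ \ge\ \frac{c_\rho}{v^2}\sqrt{\frac{\log n}{\log\log n}} .
\]
\end{enumerate}
\end{boxtheorem}

The first item restates the observation of~\cite{ALMW}. In the second, $v$ may grow with $n$. Consequently, any method that modifies $n$-point metrics with distortion at most $(\log n)^{1/2-\epsilon}$ leaves VC dimension at least $(\log n)^{\epsilon/2-o(1)}$ on some input. This is a fixed power of the bound $\log_2n$ that holds for every class on $n$ points.

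\subsection{A Dichotomy for Arbitrary Hosts}

The same rate is forced by any structure that excludes a finite metric space.

\begin{boxtheorem}[A Universal Exponent in the Metric Dichotomy]\label{thm:main}
For every family $\Y$ of metric spaces, exactly one of the following holds.
\begin{enumerate}
\item $\Y$ is universal, that is, $D_n(\Y)=1$ for all $n$.
\item There are $c,C>0$ such that for all $n\ge16$ and all $N\ge(\log n)^C$,
\[
D_n(\Y)\ \ge\ D_{n,N}(\Y)\ \ge\ c\sqrt{\frac{\log n}{\log\log n}} .
\]
\end{enumerate}
\end{boxtheorem}

We record three applications. The first concerns the threshold $1/3$ that~\cite{ALMW} found for combinations of distance functions.

\begin{corollary}\label{cor:apps}
We have $D_n(\Y)=\Omega(\sqrt{\log n/\log\log n})$ in each of the following cases.
\begin{enumerate}
\item For some fixed $0<\gamma<1/3$ and $v\ge1$, every $Y\in\Y$ satisfies $\fat_{\gamma\cdot\diam(S)}(\mathcal D_S)\le v$ for all finite $S\subseteq Y$ with $|S|\ge2$.
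\item $\Y$ consists of a Banach space of finite cotype.
\item $\Y$ consists of the Wasserstein space $W_p(\R^3)$, where $1<p<2$.
\end{enumerate}
\end{corollary}

For subsets of $\ell_\infty^N$ of moderate dimension, Theorem~\ref{thm:main} determines the exponent and shows that no non-universal host does substantially better than Hilbert space.

\begin{corollary}[Hilbert space is a nearly optimal host]\label{cor:tight}
Let $\Y$ be a non-universal family containing $\ell_2$, and let $C$ be as in Theorem~\ref{thm:main}. If $N=N(n)$ satisfies $N\ge(\log n)^C$ and $\log N=(\log n)^{o(1)}$, then both $D_{n,N}(\Y)$ and $D_{n,N}(\{\ell_2\})$ equal $(\log n)^{1/2+o(1)}$. If moreover $N=(\log n)^{O(1)}$, they differ by a factor of at most $(\log\log n)^{O(1)}$.
\end{corollary}

This applies to $\Lrn_{\rho,v}$ whenever $1<\rho<3$ and $v\ge\vc_\rho(\ell_2)$. Without a restriction on $N$, the gap between our bound and Bourgain's $O(\log n)$ remains open. The corollary shows that examples with a larger exponent would need dimension $\exp((\log n)^{\Omega(1)})$.

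\subsection{Amplifying a Gap}

Both theorems are proved in two steps. The first step shows that the hosts have a gap in the sense of Definition~\ref{def:gap}.

\begin{lemma}[Learnability gives a gap]\label{lem:balls}
For every $\rho\in(1,3)$ there is $\theta\in(0,1)$ such that, for every $v\ge1$, all spaces in $\Lrn_{\rho,v}$ have an $(m,4,\theta)$-gap with $m=\lceil C_0v\log^2(2v)\rceil$. Here $C_0$ is an absolute constant.
\end{lemma}

\begin{lemma}[Non-universality gives a gap; essentially from~\cite{MN}]\label{lem:general}
If $\Y$ is not universal, there are $m,\ell,\theta$ such that every space in $\Y$ has an $(m,\ell,\theta)$-gap.
\end{lemma}

The second step is the main contribution. It turns any gap, however small, into the exponent $1/2$.

\begin{boxtheorem}[Gap Amplification]\label{thm:amp}
For every $\ell\ge1$ and $\theta\in(0,1)$ there are $c,C>0$ with the following property. For all $m\ge2$ and $n\ge16$ there is a set $X\subseteq\ell_\infty^N$, with $|X|\le n$ and $N\le(\log n)^{C\log m}$, such that every embedding of $X$ into a space with an $(m,\ell,\theta)$-gap has distortion at least
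\[
\frac{c}{m^{3/2}\log m}\sqrt{\frac{\log n}{\log\log n}} .
\]
\end{boxtheorem}

Here is the idea. Applying \eqref{eq:gap} $J$ times in a grid of dimension $m^J$ forces distortion $\theta^{-J}$. But the grid has at least $2^{m^J}$ points, so the resulting exponent depends on $m$ and $\theta$. We would like to compress the grid. A linear sketch of dimension about $\delta^{-2}$ can hold polynomially many counters, so that incrementing one of them disturbs each of the others by at most $\delta$. Such a sketch handles moves that involve few coordinates. The iteration, however, also uses diagonal moves that change all $m^J$ coordinates at once.

We therefore place the counters on the nodes of an $m$-ary tree, with one sketch for each level, and let each counter drive its children through a nonlinear periodic function. The leaves are the coordinates of the space. Advancing a counter moves its $m$ children along a diagonal, and through them moves all the leaves below it. Every move in the iteration then involves at most $m$ counters of a single sketch. The errors of the sketches limit the distortion to about $1/\delta$, while $\log n$ is about $\delta^{-2}\log(1/\delta)$. The full proof is in Section~\ref{sec:amp}.

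\section{Proofs}

\subsection{Proof of gap amplification}\label{sec:amp}

We construct a space for each depth $J\ge0$, prove a lower bound on its distortion, and finally choose $J$.

\paragraph{Parameters.}
Choose an integer $w\ge2$ and a real $\kappa\in(1,2)$, depending only on $\theta$, such that
\[
\theta':=\theta\sqrt{\frac{w}{w-1}}\qquad\text{satisfies}\qquad\kappa\theta'<1 .
\]
Let $W=2^mw$ and $\Delta=\lceil\log m/\log\kappa\rceil$. For $0\le j\le J$, use Bertrand's postulate to choose a prime $q_j\in[\kappa^j,2\kappa^j]$. Set $t_0=1$ and
\[
k_j=Wq_j,\qquad t_{j+1}=\ell k_jt_j,\qquad L_j=Wt_{j+1},\qquad Q_j=\frac{q_jL_j}{t_j}=\ell W^2q_j^2 .
\]
Let $\T_j=\R/L_j\Z$ be the circle of length $L_j$. For $u\in\T_j$ we write $|u|$ for its distance from $0$.

The nodes at level $j$ are the words $b\in[m]^j$. The root is the empty word $\varnothing$, and the children of $b$ are the words $bi$ with $i\in[m]$.

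\paragraph{The sketches.}
There are $q_j^{\Delta+1}\ge\kappa^{j\Delta}\ge m^j$ polynomials of degree at most $\Delta$ over $\F_{q_j}$. Assign distinct such polynomials $p_b$ to the nodes $b\in[m]^j$. Let $G_j$ be the additive group of all functions $\F_{q_j}^2\to\Z/Q_j\Z$. For $b\in[m]^j$, let $g_b\in G_j$ be the indicator function of the graph of $p_b$, and define a homomorphism
\[
\chi_b:G_j\to\T_j,\qquad \chi_b(y)=\frac{t_j}{q_j}\sum_{a\in\F_{q_j}}y\bigl(a,p_b(a)\bigr).
\]
It is well defined because $(t_j/q_j)Q_j=L_j$. Two distinct polynomials of degree at most $\Delta$ agree in at most $\Delta$ points. Hence, for distinct $b,b'\in[m]^j$,
\begin{equation}\label{eq:short}
\chi_b(g_b)=t_j,\qquad |\chi_{b'}(g_b)|\le\Delta\kappa^{-j}t_j .
\end{equation}
We call $\bar g_b=\ell k_jg_b$ the \emph{long move} of $b$. It satisfies
\begin{equation}\label{eq:long}
\chi_b(\bar g_b)=t_{j+1},\qquad |\chi_{b'}(\bar g_b)|\le\Delta\kappa^{-j}t_{j+1}.
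\end{equation}

\paragraph{The coupling between levels.}
Divide $\T_j$ into $2^m$ consecutive arcs of length $wt_{j+1}$, and label them by the sign vectors $\sigma\in\{-1,1\}^m$. Let $h_j=(h_{j,1},\dots,h_{j,m}):\T_j\to\R^m$ be a continuous curve with velocity $\sigma$ on the arc labeled $\sigma$. Such a closed curve exists because the sign vectors sum to zero. Each coordinate $h_{j,i}$ is $1$-Lipschitz. Let $I_{j,\sigma}$ be the initial half-open part, of length $(w-1)t_{j+1}$, of the arc labeled $\sigma$. Then
\begin{equation}\label{eq:curve}
h_j(u+t_{j+1})-h_j(u)=t_{j+1}\sigma\qquad\text{for all }u\in I_{j,\sigma}.
\end{equation}

\paragraph{The space.}
Let $G=G_0\times\dots\times G_J$, and regard each $G_j$ as a subgroup of $G$. For $z=(z_0,\dots,z_J)\in G$ and $b\in[m]^j$, define the \emph{counter} $u_b(z)\in\T_j$ recursively by
\begin{equation}\label{eq:counters}
u_\varnothing(z)=\chi_\varnothing(z_0),\qquad
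u_{bi}(z)=\chi_{bi}(z_{j+1})+h_{j,i}\bigl(u_b(z)\bigr)\pmod{L_{j+1}} .
\end{equation}
A counter at level $j$ depends only on $z_0,\dots,z_j$. Define pseudometrics on $G$ by
\[
d_j(z,z')=\max_{b\in[m]^j}|u_b(z)-u_b(z')|,\qquad d=d_J .
\]
Let $X_J$ be the metric space obtained from $(G,d)$ by identifying points at distance zero.

If $z_{j+1}=z'_{j+1}$, then $d_{j+1}(z,z')\le d_j(z,z')$, since each $h_{j,i}$ is $1$-Lipschitz. By induction,
\begin{equation}\label{eq:prop}
z_s=z'_s\ \text{ for all }s>j\qquad\Longrightarrow\qquad d(z,z')\le d_j(z,z')\le L_j/2 .
\end{equation}

For $j<J$, $b\in[m]^j$ and $\sigma\in\{-1,1\}^m$, put
\[
g_{b,\sigma}=\sum_{i=1}^m\sigma_ig_{bi}\in G_{j+1},\qquad
E_{b,\sigma}=\{z\in G:\ u_b(z)\in I_{j,\sigma}\}.
\]
The key property of the space is that, on $E_{b,\sigma}$, the long move of $b$ nearly coincides with the diagonal move $g_{b,\sigma}$ of its children.

\begin{lemma}\label{lem:exchange}
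Let $j<J$, $b\in[m]^j$ and $\sigma\in\{-1,1\}^m$.
\begin{enumerate}
\item For every $z\in E_{b,\sigma}$ we have $d(z+\bar g_b,\ z+g_{b,\sigma})\le(m+1)\Delta\kappa^{-j}t_{j+1}$.
\item The set $E_{b,\sigma}$ is invariant under translation by $G_{j+1}$. For any fixed values of the coordinates other than $z_j$, the fraction of $z_j\in G_j$ for which $z\in E_{b,\sigma}$ is exactly $(w-1)/W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a node $b'i$ at level $j+1$. Let $a=\sigma_it_{j+1}$ if $b'=b$, and $a=0$ otherwise. Adding $\bar g_b$ to $z$ changes only $z_j$. It therefore changes $u_{b'i}$ by
\[
h_{j,i}\bigl(u_{b'}(z)+\chi_{b'}(\bar g_b)\bigr)-h_{j,i}\bigl(u_{b'}(z)\bigr).
\]
If $b'=b$, this equals $a$ by \eqref{eq:long} and \eqref{eq:curve}. If $b'\ne b$, it is within $\Delta\kappa^{-j}t_{j+1}$ of $a=0$ by \eqref{eq:long}.

Adding $g_{b,\sigma}$ to $z$ changes only $z_{j+1}$. It therefore changes $u_{b'i}$ by $\sum_{i'}\sigma_{i'}\chi_{b'i}(g_{bi'})$. By \eqref{eq:short} at level $j+1$, this is within $m\Delta\kappa^{-j}t_{j+1}$ of $a$.

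So the claimed bound holds for $d_{j+1}$. The two points agree in all coordinates beyond $j+1$, and \eqref{eq:prop} gives the bound for $d$.

(2) The counter $u_b$ does not depend on $z_{j+1}$, which gives the invariance. Next, subdivide the arcs of $\T_j$ into $W$ half-open intervals in total, each of length $t_{j+1}$. Translation by $\bar g_b$ is a bijection of $G_j$ that advances $u_b$ by $t_{j+1}$, so it permutes these intervals cyclically. Each interval thus contains $u_b(z)$ for exactly a $1/W$ fraction of the $z_j$. The set $I_{j,\sigma}$ consists of $w-1$ of the intervals.
\end{proof}

\begin{lemma}\label{lem:lower}
If $X_J$ embeds with distortion at most $\Lambda$ into a space with an $(m,\ell,\theta)$-gap, then
\[
\Lambda\ \ge\ \frac{1-\kappa\theta'}{4m\Delta}\,\kappa^J .
\]
\end{lemma}

\begin{proof}
Pull the metric of the host back to $G$ and rescale it. This gives a pseudometric $d'$ on $G$ with $d\le d'\le\Lambda d$. Since \eqref{eq:gap} is homogeneous, it applies to $d'$. Write $\|Z\|=(\E Z^2)^{1/2}$ for a random variable $Z$. For $0\le j\le J$, define the average stretch of the long moves at level $j$ by
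\[
\alpha_j=\frac{\|d'(z,z+\bar g_b)\|}{t_{j+1}},\qquad z\in G,\ b\in[m]^j\text{ uniform.}
\]
Level $0$ has a single counter, so \eqref{eq:long} and \eqref{eq:prop} give $d(z,z+\bar g_\varnothing)\le t_1$. The long move of a leaf advances its counter by $t_{J+1}\le L_J/2$, so its $d$-length is at least $t_{J+1}$. Hence
\begin{equation}\label{eq:ends}
\alpha_0\le\Lambda,\qquad\alpha_J\ge1 .
\end{equation}
We claim that for $0\le j<J$,
\begin{equation}\label{eq:rec}
\alpha_{j+1}\le\theta'\alpha_j+2m\Delta\kappa^{-j}\Lambda .
\end{equation}

Let $z\in G$, $b\in[m]^j$ and $\sigma\in\{-1,1\}^m$ be uniform, and abbreviate $k=k_{j+1}$, $t=t_{j+1}$ and $g=g_{b,\sigma}$. For each $b$, apply \eqref{eq:gap} to the elements $kg_{b1},\dots,kg_{bm}$, and average over $b$. Since $\ell kg_{bi}=\bar g_{bi}$ and $t_{j+2}=\ell kt$, we get
\begin{equation}\label{eq:step1}
\alpha_{j+1}\le\theta\,\frac{\|d'(z,z+kg)\|}{kt}.
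\end{equation}

Let $z'$ be obtained from $z$ by resampling the coordinate $z_j$, uniformly among the values that put the point in $E_{b,\sigma}$. By Lemma~\ref{lem:exchange}(2), the number of these values does not depend on the other coordinates. So, given $b$ and $\sigma$, the point $z'$ is uniform in $E_{b,\sigma}$. By invariance, the same is true of $z'+sg$ for every integer $s$. By \eqref{eq:prop}, both $d(z,z')$ and $d(z+kg,z'+kg)$ are at most $L_j/2$. The triangle inequality gives
\[
d'(z,z+kg)\le\Lambda L_j+\sum_{s=0}^{k-1}d'\bigl(z'+sg,\ z'+(s+1)g\bigr).
\]
The $k$ summands have the same distribution, and $L_j/(kt)=1/q_{j+1}\le\kappa^{-j}$. Minkowski's inequality and Lemma~\ref{lem:exchange}(1) yield
\begin{equation}\label{eq:step2}
\frac{\|d'(z,z+kg)\|}{kt}
\le\kappa^{-j}\Lambda+\frac{\|d'(z',z'+g)\|}{t}
\le\bigl(1+(m+1)\Delta\bigr)\kappa^{-j}\Lambda+\frac{\|d'(z',z'+\bar g_b)\|}{t}.
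\end{equation}

For fixed $b$, the $2^m$ sets $E_{b,\sigma}$ are disjoint and have equal size. So, given $b$ alone, $z'$ is uniform on a subset of $G$ of density $2^m(w-1)/W=(w-1)/w$. Therefore
\begin{equation}\label{eq:step3}
\frac{\|d'(z',z'+\bar g_b)\|}{t}\le\sqrt{\frac{w}{w-1}}\;\alpha_j .
\end{equation}
As $1+(m+1)\Delta\le2m\Delta$, inequalities \eqref{eq:step1}--\eqref{eq:step3} prove \eqref{eq:rec}.

Put $\beta_j=\kappa^j\alpha_j$. Since $\kappa<2$, \eqref{eq:rec} gives $\beta_{j+1}\le\kappa\theta'\beta_j+4m\Delta\Lambda$. Also $\beta_0\le\Lambda$ by \eqref{eq:ends}. By induction, $\beta_j\le4m\Delta\Lambda/(1-\kappa\theta')$ for all $j$. The lemma follows because $\beta_J\ge\kappa^J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
All constants in this proof depend only on $\ell$ and $\theta$. Summing a geometric series, we find $C_1\ge1$ such that
\[
\log|X_J|\le\log|G|=\sum_{j=0}^Jq_j^2\log\bigl(\ell W^2q_j^2\bigr)\le C_1\kappa^{2J}(m+J).
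\]
If $\log n<C_1m$, the asserted lower bound is at most $1$ for small enough $c$, and there is nothing to prove. Otherwise let $J\ge0$ be the largest integer with $C_1\kappa^{2J}(m+J)\le\log n$. Then $|X_J|\le n$ and $J=O(\log\log n)$. By the maximality of $J$, and since $\log\log n\ge1$,
\[
\kappa^{2J}\ge\frac{\log n}{C_1\kappa^2(m+J+1)}=\Omega\left(\frac{\log n}{m\log\log n}\right).
\]
As $\Delta=O(\log m)$, Lemma~\ref{lem:lower} gives the asserted lower bound for $X_J$.

The leaf counters embed $X_J$ isometrically into a product of $m^J$ circles with the maximum metric. The usual embedding of a circle in the plane has distortion less than $3$ as a map into $\ell_\infty^2$. So $X_J$ embeds with distortion less than $3$ into $\ell_\infty^N$, where $N=2m^J\le(\log n)^{C\log m}$. Let $X$ be its image. This loses only a factor of $3$ in the lower bound.
\end{proof}

\subsection{Proofs of the gap inequalities}

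Both lemmas use the following reduction. Call a random sequence $P=(x_0,\dots,x_\ell)$ in $\Z^m$, taking finitely many values, a \emph{balanced path} if each step $x_s-x_{s-1}$ is uniform in $\{-1,1\}^m$ and $x_\ell-x_0$ is uniform in $\{\pm\ell e_1,\dots,\pm\ell e_m\}$. For a pseudometric $\delta$ on the points that $P$ can visit, let
\[
A(\delta)=\E\ \frac1\ell\sum_{s=1}^\ell\delta(x_{s-1},x_s)^2,\qquad
B(\delta)=\E\ \frac{\delta(x_0,x_\ell)^2}{\ell^2}.
\]
The triangle and Cauchy--Schwarz inequalities give $B(\delta)\le A(\delta)$. For a map $\varphi:\Z^m\to Y$, write $\delta_\varphi(x,y)=d_Y(\varphi(x),\varphi(y))$. Suppose that
\begin{equation}\label{eq:local}
B(\delta_\varphi)\le\theta^2A(\delta_\varphi)\qquad\text{for every }\varphi:\Z^m\to Y.
\end{equation}
Then $Y$ has an $(m,\ell,\theta)$-gap. Indeed, apply \eqref{eq:local} to $\varphi(x)=F(z+\sum_ix(i)g_i)$, where $x(i)$ is the $i$th coordinate of $x$, and average over $z\in G$. By translation invariance of the uniform measure, the result is \eqref{eq:gap}.

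\begin{proof}[Proof of Lemma~\ref{lem:balls}]
Choose $\eta\in(0,1)$ with $\rho(1+\eta)<3-\eta$. Let $\xi=\eta/200$ and $\theta=\sqrt{1-\xi^2}$. Pick $i\in[m]$ and $\sigma\in\{-1,1\}^m$ uniformly, and then pick $\sigma'\in\{-1,1\}^m$ uniformly subject to $\sigma'_i=-\sigma_i$. The sequence
\[
(x_0,\dots,x_4)=(-2\sigma_ie_i,\ \sigma',\ 0,\ \sigma,\ 2\sigma_ie_i)
\]
is a balanced path. Suppose that \eqref{eq:local} fails for some $Y\in\Lrn_{\rho,v}$ and some $\varphi$, and write $\delta=\delta_\varphi$. Rescaling $Y$ does not change $\vc_\rho(Y)$, so we may assume that $A(\delta)=1$ and $B(\delta)>1-\xi^2$. We show that the centers $\varphi(\sigma)$ nearly shatter the points $\varphi(2e_1),\dots,\varphi(2e_m)$.

Let $a_s=\delta(x_{s-1},x_s)$ for $1\le s\le 4$, let $\bar a=\delta(x_0,x_4)/4$, and again write $\|\cdot\|$ for the $L_2$ norm. Since $0\le\bar a\le\frac14\sum_sa_s$,
\[
\frac14\sum_{s=1}^4(a_s-\bar a)^2\le\frac14\sum_{s=1}^4a_s^2-\bar a^2 .
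\]
Taking expectations gives $\|a_s-\bar a\|\le2\xi$ for each $s$. In particular $\|a_2-a_3\|\le4\xi$.

Now $a_2=\delta(0,\sigma')$ and $a_3=\delta(0,\sigma)$ have the same distribution, which does not depend on $i$. Let $\mu$ be their mean. Given $i$ and $\sigma_i$, they are independent, with conditional means $\mu-\nu_i\sigma_i$ and $\mu+\nu_i\sigma_i$ for some number $\nu_i$. Their covariance is therefore nonpositive, and $2\|a_3-\mu\|^2\le\|a_2-a_3\|^2\le16\xi^2$. We obtain in turn
\[
\|a_3-\mu\|\le3\xi,\qquad\|\bar a-\mu\|\le5\xi,\qquad\|a_4-\mu\|\le7\xi,\qquad\|4\bar a-a_4-3\mu\|\le27\xi .
\]
Also $\mu\ge\|\bar a\|-5\xi\ge\theta-5\xi\ge1/2$. By Chebyshev's inequality, the two bounds
\begin{equation}\label{eq:good}
a_4\le(1+\eta)\mu,\qquad4\bar a-a_4\ge(3-\eta)\mu
\end{equation}
both hold except with probability at most $4(7^2+27^2)\xi^2/\eta^2<1/8$.

Let $r=(1+\eta)\mu$, and let $\psi_\sigma(i)\in\{-1,1,\star\}$ be the label that the ball concept with center $\varphi(\sigma)$, radius $r$ and ratio $\rho$ gives to $\varphi(2e_i)$. Suppose that \eqref{eq:good} holds. If $\sigma_i=1$, then $\delta(\sigma,2e_i)=a_4\le r$. If $\sigma_i=-1$, then $\delta(\sigma,2e_i)=\delta(x_0,x_3)\ge4\bar a-a_4>\rho r$. In both cases $\psi_\sigma(i)=\sigma_i$. By Markov's inequality, for at least half of all $\sigma$ we have $\psi_\sigma(i)=\sigma_i$ for at least $3m/4$ indices $i$.

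The partial concepts $\psi_\sigma$ on $[m]$ form a class of VC dimension at most $v$. By Theorem~\ref{thm:ahhm}, half of $\{-1,1\}^m$ is therefore covered by $\exp(O(v\log^2m))$ Hamming balls of radius $m/4$. By Hoeffding's inequality, each such ball has measure at most $e^{-m/8}$. Hence $m=O(v\log^2m)$ with an absolute implied constant. This is false for $m=\lceil C_0v\log^2(2v)\rceil$ when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Let $(M,d_M)$ be a finite metric space with $c_\Y(M)>1$ and $m=|M|\ge2$. Replacing $d_M$ by the metric $2\lceil Kd_M\rceil$ for a large $K$ preserves the inequality $c_\Y(M)>1$. So we may assume that all distances are even integers. Fix $o\in M$. The map $x\mapsto(d_M(x,y)-d_M(o,y))_{y\in M}$ identifies $M$ with a subset of $(2\Z)^m$, under the $\ell_\infty$ metric, that contains $0$. Let $\ell=2\,\diam(M)$, which is a multiple of $4$.

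Call $x\in(2\Z)^m$ a \emph{base point} if $\|x\|_\infty\le\ell$. All points of $M$ are base points. Let $\mathcal P$ be the set of all paths $(x_0,\dots,x_\ell)$ that start at a base point, have steps in $\{-1,1\}^m$, and satisfy $x_\ell-x_0=\pm\ell e_i$ for some $i$. This set is invariant under signed permutations of the coordinates, so a uniform element of $\mathcal P$ is a balanced path. Its paths together form a finite connected graph, with vertex set $V$.

\emph{Claim: if a pseudometric $\delta$ on $V$ has $A(\delta)=B(\delta)=1$, then $\delta=d_M$ on $M$.}

The equality $A(\delta)=B(\delta)$ forces equality on each path of $\mathcal P$. Thus all steps of a path have the same $\delta$-length, which we call its speed, and $\delta(x_0,x_k)$ equals $k$ times the speed for every $k$.

We first show that all paths have the same speed. For a sign vector $\sigma$, let $\sigma^{(i)}=2\sigma_ie_i-\sigma$, which is again a sign vector. Let $x$ be a base point, and let $\sigma,\tau$ be sign vectors with $\sigma_i=\tau_i$. The two paths from $x$ with steps
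\[
(\sigma,\sigma^{(i)},\tau,\tau^{(i)},\dots,\tau,\tau^{(i)})
\qquad\text{and}\qquad
(\tau,\tau^{(i)},\tau,\tau^{(i)},\dots,\tau,\tau^{(i)})
\]
belong to $\mathcal P$ and share their third edge. Hence, with $x'=x+2\sigma_ie_i$,
\[
\delta(x,x+\sigma)=\delta(x,x+\tau)=\delta(x',x'+\tau).
\]
As $m\ge2$, for any two sign vectors there is a third that agrees with each of them in some coordinate. So $\delta(x,x+\sigma)$ does not depend on $\sigma$, and it is the same at neighboring base points. It is therefore the same at all base points. Since $A(\delta)=1$, every path has speed $1$.

Now let $x,y\in M$ be distinct, and let $k=\|x-y\|_\infty\le\ell/2$ be attained in coordinate $i$. There is a path in $\mathcal P$ with $x_0=x$ and $x_k=y$. Its $i$th coordinate moves monotonically. Every other coordinate goes from its value at $x$ to its value at $y$ in $k$ steps, and returns in the remaining $\ell-k\ge k$ steps. This is possible because $k$, $\ell$ and all the coordinates of $x-y$ are even. Hence $\delta(x,y)=k$, which proves the claim.

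Suppose that no $\theta<1$ satisfies \eqref{eq:local} for all $Y\in\Y$. Then there are maps $\varphi_1,\varphi_2,\dots$ into members of $\Y$, and positive multiples $\delta_s$ of $\delta_{\varphi_s}$, with $A(\delta_s)=1$ and $B(\delta_s)\to1$. The condition $A(\delta_s)=1$ bounds $\delta_s$ on every edge of the graph, and hence on $V\times V$. So a subsequence converges to a pseudometric $\delta$ with $A(\delta)=B(\delta)=1$. By the claim, the distortion of $\varphi_s$ on $M$ tends to $1$ along this subsequence. This contradicts $c_\Y(M)>1$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
For $\rho\ge3$, the family $\Lrn_{\rho,v}$ contains every metric space. For $\rho<3$, combine Lemma~\ref{lem:balls} with Theorem~\ref{thm:amp}. Here $\ell=4$, the constant $\theta$ depends only on $\rho$, and $m^{3/2}\log m=O(v^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
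The two alternatives are clearly exclusive. If $\Y$ is not universal, Lemma~\ref{lem:general} provides $m,\ell,\theta$ that depend only on $\Y$, and Theorem~\ref{thm:amp} gives the second alternative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
It suffices to check that each family is non-universal. This is proved in~\cite{MN} for Banach spaces of finite cotype, and in~\cite{ANN} for $W_p(\R^3)$ with $1<p\le2$.

For the first item we use a finite version of the example in~\cite{ALMW}. Take points $a_i$ for $i\in[v+1]$ and $b_T$ for $T\subseteq[v+1]$. Let $d(a_i,b_T)$ be $1$ if $i\in T$ and $3$ otherwise, and let all other distances between distinct points be $2$. Let $d'$ be a metric on these points with $d\le d'\le\Lambda d$. Its diameter is at most $3\Lambda$. The function $\frac12\bigl(d'(b_{T^c},\cdot)-d'(b_T,\cdot)\bigr)$ is at least $(3-\Lambda)/2$ at $a_i$ for $i\in T$, and at most $-(3-\Lambda)/2$ at $a_i$ for $i\notin T$. If $\Lambda\le3/(1+6\gamma)$, then $(3-\Lambda)/2\ge3\gamma\Lambda$, so $v+1$ points are shattered with margin $\gamma$ times the diameter. Thus any embedding of this space into a member of $\Y$ has distortion at least $3/(1+6\gamma)>1$.
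\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For $p=\max\{3,\log N\}$, the identity map from $\ell_\infty^N$ to $\ell_p^N$ has distortion at most $e$. Theorems~\ref{thm:main} and~\ref{thm:nr} therefore give
\[
c\sqrt{\frac{\log n}{\log\log n}}\ \le\ D_{n,N}(\Y)\ \le\ D_{n,N}(\{\ell_2\})\ =\ O\bigl(p^3\sqrt{\log n}\,\log\log n\bigr),
\]
and both assertions follow.
\end{proof}

\end{document}
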